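\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem*{defi}{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\renewcommand{\L}{\mathbb L}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{{\mathcal B}}
\newcommand{\esp}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cqfd}{\hfill $\Box$}

\begin{document}

\title{A short proof of Durieu's fourth moment inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stationary Markov chain that is geometrically ergodic on a Banach space of functions with a product bound, Durieu (2008) estimated the fourth moment of centred partial sums with only a logarithmic dependence on the Banach norm. We give a short proof of a slightly sharper inequality under the same hypotheses. The case analysis on the largest time gap is replaced by one identity, after which only geometric series remain to be summed. The proof also covers dynamical systems whose transfer operator satisfies these hypotheses.

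\medskip

\noindent Keywords: Moment inequalities; Strongly ergodic Markov chains; Transfer operators; Empirical processes.

\medskip

\noindent AMS classification: 60E15; 60G10; 60J05; 37A30.
\end{abstract}

\section{Introduction}\label{s1}

A classical route to tightness in a functional limit theorem goes through the fourth moments of the increments. Take a real stationary sequence $(Z_i)_{i\ge0}$ with continuous distribution function $F$, and its empirical process
$$
U_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(\one_{\{Z_i\le t\}}-F(t)\big),\qquad t\in\R.
$$
Chaining, as in Billingsley \cite{Bil68}, derives tightness from an estimate such as
\begin{equation}\label{mb}
\esp\Big[\sum_{i=1}^n\big(\one_{\{s<Z_i\le t\}}-\delta\big)\Big]^4\le K(n\delta+n^2\delta^2),\qquad \delta=F(t)-F(s).
\end{equation}
For many Markov chains and dynamical systems, a spectral gap is known only on a space of regular functions (see Hennion and Herv\'e \cite{HenHer01}). Dehling, Durieu and Voln\'y \cite{DDV09} therefore chain with regular approximations of indicators. These have large norms, so the moment bound must grow slowly with the norm. Durieu \cite[Theorem 1]{Dur08} obtained a bound with logarithmic growth.

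His proof sorts the products of four terms according to which of the three time gaps $i,j,k$ is largest, a standard method for weakly dependent sequences (see Doukhan and Louhichi \cite{DouLou99}). Each of the three cases has its own operator estimate and its own cutoff. Dehling and Durieu \cite[Theorem 4]{DehDur11} later treated all even moments, for functions bounded by $1$. They also split at the largest gap, and argue by induction from a multiple mixing property, which is deduced separately from the spectral gap.

We show that the gaps need not be compared. The covariance between the first pair of factors and the second pair is given by a single operator product, and so decays exponentially in $i+j+k$. It can then be summed over all triples at once, with one cutoff.

The ingredients have precedents. The ordering of the indices and the logarithmic cutoff between a moment bound and an operator bound come from \cite{Dur08}. Decay in $i+j+k$ even appears in one term of the third case there, before being weakened to decay in $i$. Writing each power of the Markov operator as a projection plus a remainder is the method of Naor, Rao and Regev \cite[Lemma 2.3]{NRR20} and Rao \cite{Rao19} for finite chains with a spectral gap in $\L^2$. The covariance in question is a centred moment in the sense of Saulis and Statulevi\v cius \cite{SauSta91}, a tool applied to geometrically ergodic chains by Durmus, Moulines, Naumov and Samsonov \cite{DMNS}. Our contribution is to apply the cutoff directly to this centred moment, which gives Durieu's theorem in full. No result of these papers is used in the proof.

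Section \ref{s2} contains the statements and Section \ref{s3} the proof. Dynamical systems are treated in Section \ref{s4}, and Section \ref{s5} returns to empirical processes.

\section{The inequality for Markov chains}\label{s2}

The setting is that of \cite{Dur08}. We are given a Markov chain $(X_n)_{n\ge0}$ on a state space $E$, with transition operator $P$, started from an invariant probability $\nu$. We write $\nu(f)=\int f\,{\rm d}\nu$ and $\Pi f=\nu(f)\one$, and $\|\cdot\|_r$ is the norm of $\L^r(\nu)$. Let $(\B,\|\cdot\|)$ be a Banach space of real measurable functions on $E$ with $\one\in\B$.

\begin{defi}
The chain is called $\B$-geometrically ergodic if $P$ maps $\B$ into itself and there are $\kappa,C>0$, $\theta\in(0,1)$ and $p\in[1,\infty]$ such that, for every $f\in\B$ and $n\ge0$,
\begin{align}
\|P^nf-\Pi f\|&\le\kappa\theta^n\|f\|,\label{exp}\\
\|f\|_p&\le C\|f\|.\label{cont}
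\end{align}
\end{defi}

Let $q$ be the exponent conjugate to $p$. The remaining standing hypothesis of \cite{Dur08} is the product bound: for some $M>0$,
\begin{equation}\label{algebra}
fP^nf\in\B\quad\text{and}\quad\|fP^nf\|\le M\|f\|\,\|P^nf\|\qquad(f\in\B,\ n\ge0).
\end{equation}
We need only its case $n=0$. Applying that case to $4fg=(f+g)^2-(f-g)^2$ with $\|f\|=\|g\|=1$, and rescaling, gives
\begin{equation}\label{prod}
\|fg\|\le2M\|f\|\,\|g\|\qquad(f,g\in\B).
\end{equation}

For $\varphi\in\B$, put
$$
S_n(\varphi)=\sum_{t=1}^n\varphi(X_t),\qquad L=\log(1+\|\varphi\|),\qquad \ell=\min\{1,L\}.
$$

\begin{thm}\label{thm}
Suppose that the chain is $\B$-geometrically ergodic and that \eqref{algebra} holds. There is a constant $K$, depending only on $\kappa,\theta,C,M$, such that for every $n\ge1$ and every $\varphi\in\B\cap\L^4(\nu)\cap\L^q(\nu)$ with $\nu(\varphi)=0$,
\begin{equation}\label{main}
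\esp\big[S_n(\varphi)^4\big]\le K\Big[n\big(L^3\|\varphi\|_4^4+\ell^3\|\varphi\|_q\big)+n^2\big(L\|\varphi\|_2^2+\ell\|\varphi\|_q\big)^2\Big].
\end{equation}
\end{thm}

Theorem 1 of \cite{Dur08} is the assertion that, for centred $\varphi\in\B\cap\L^4(\nu)\cap\L^{3q}(\nu)$,
\begin{equation}\label{durieu}
\begin{split}
\esp\big[S_n(\varphi)^4\big]\le K\Big[&n\|\varphi^4\|_1L^3+n\big(\|\varphi^3\|_q+\|\varphi^2\|_q+\|\varphi\|_q+\|\varphi\|_q^2\big)L^2\\
&+n^2\big(\|\varphi^2\|_1L+\|\varphi\|_q\big)^2\Big].
\end{split}
\end{equation}
This follows from \eqref{main}, because $\ell^3\le L^2$ and $\ell\le1$. Three of the four terms multiplying $nL^2$ turn out to be unnecessary. We also recover \cite[Corollary 2]{Dur08}.

\begin{cor}\label{cor}
In the situation of Theorem \ref{thm}, if $|\varphi|\le m$ with $m\ge1$, then
$$
\esp\big[S_n(\varphi)^4\big]\le4Km^3\big[n\|\varphi\|_qL^3+n^2\|\varphi\|_q^2L^2\big].
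$$
\end{cor}

\begin{proof}
Insert $\ell\le L$, $\|\varphi\|_4^4\le m^3\|\varphi\|_q$ and $\|\varphi\|_2^2\le m\|\varphi\|_q$ in \eqref{main}.
\end{proof}

The next fact is the usual spectral radius argument for algebras of functions. It is not used in the proof of Theorem \ref{thm}. It shows that the integrability conditions on $\varphi$ are automatic, and that one may always take $p=\infty$ and $q=1$.

\begin{prop}\label{bounded}
Under \eqref{cont} and \eqref{algebra}, every $f\in\B$ satisfies $\|f\|_\infty\le M\|f\|$.
\end{prop}

\begin{proof}
If $r$ is a power of $2$, repeated squaring gives $\|f\|_r^r\le\|f^r\|_p\le C\|f^r\|\le CM^{r-1}\|f\|^r$. Take $r$-th roots and let $r\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{s3}

The symbol $\lesssim$ hides a factor depending only on $\kappa,\theta,C,M$. Put $Y_t=\varphi(X_t)$ and, for $i,j,k\ge0$,
$$
c_k=\esp[Y_0Y_k],\qquad b_{ijk}=\Cov\big(Y_0Y_i,\;Y_{i+j}Y_{i+j+k}\big).
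$$
By stationarity, $\esp[Y_0Y_iY_{i+j}Y_{i+j+k}]=b_{ijk}+c_ic_k$. Expanding the fourth power and ordering the four times, we get
\begin{equation}\label{expand}
\esp\big[S_n(\varphi)^4\big]\le24n\sum_{0\le i,j,k<n}|b_{ijk}+c_ic_k|
\le24n\sum_{i,j,k\ge0}|b_{ijk}|+24n^2\Big(\sum_{k\ge0}|c_k|\Big)^2.
\end{equation}

\medskip

\textsl{The identity.} Let $R_k=P^k-\Pi$. By the Markov property,
$$
c_k=\nu(\varphi P^k\varphi),\qquad b_{ijk}+c_ic_k=\nu\big(\varphi P^i(\varphi P^j(\varphi P^k\varphi))\big).
$$
Substitute $P^j=\Pi+R_j$. Since $\Pi(\varphi P^k\varphi)=c_k\one$, the contribution of $\Pi$ is exactly $c_ic_k$. Since $\nu(\varphi)=0$, we also have $P^k\varphi=R_k\varphi$, and $\nu(\varphi P^ig)=\nu(\varphi R_ig)$ for all $g\in\B$. Hence
\begin{equation}\label{identity}
c_k=\nu(\varphi R_k\varphi),\qquad b_{ijk}=\nu\big(\varphi R_i(\varphi R_j(\varphi R_k\varphi))\big).
\end{equation}
H\"older's inequality and \eqref{cont} give $|\nu(\varphi g)|\le C\|\varphi\|_q\|g\|$ for $g\in\B$. On $\B$, the operator $R_k$ has norm at most $\kappa\theta^k$ by \eqref{exp}, and multiplication by $\varphi$ has norm at most $2M\|\varphi\|$ by \eqref{prod}. Therefore
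\begin{equation}\label{far}
|c_k|\lesssim\|\varphi\|_q\|\varphi\|\,\theta^k,\qquad|b_{ijk}|\lesssim\|\varphi\|_q\|\varphi\|^3\theta^{i+j+k}.
\end{equation}
On the other hand, the definitions and the Cauchy--Schwarz inequality give
\begin{equation}\label{near}
|c_k|\le\|\varphi\|_2^2,\qquad|b_{ijk}|\le\|\varphi\|_4^4.
\end{equation}

\medskip

\textsl{The summation.} Let $N=\lfloor3L/\log(1/\theta)\rfloor$, which may be $0$. Then $N\lesssim L$ and $\theta^{N+1}\le(1+\|\varphi\|)^{-3}$. As $\|\varphi\|/(1+\|\varphi\|)=1-e^{-L}\le\ell$, it follows that
$$
\theta^N\|\varphi\|\lesssim\ell,\qquad\theta^N\|\varphi\|^3\lesssim\ell^3.
$$
Use \eqref{near} when all indices are less than $N$, and \eqref{far} otherwise. The sum of $\theta^{i+j+k}$ outside the cube $[0,N)^3$ is at most $3\theta^N/(1-\theta)^3$, so
\begin{align*}
\sum_{k\ge0}|c_k|&\lesssim N\|\varphi\|_2^2+\|\varphi\|_q\|\varphi\|\,\theta^N\lesssim L\|\varphi\|_2^2+\ell\|\varphi\|_q,\\
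\sum_{i,j,k\ge0}|b_{ijk}|&\lesssim N^3\|\varphi\|_4^4+\|\varphi\|_q\|\varphi\|^3\theta^N\lesssim L^3\|\varphi\|_4^4+\ell^3\|\varphi\|_q.
\end{align*}
Inserting these two bounds in \eqref{expand} proves \eqref{main}.\cqfd

\begin{rem}
The case $n=0$ of \eqref{algebra} is also used in \cite{Dur08}, and \eqref{durieu} can fail without it. Let $X_t=(U,\varepsilon_t)$, where $U$ is uniform on $[0,1]$ and the $\varepsilon_t$ are fair signs, all independent. Let $\B$ consist of the functions $(u,\varepsilon)\mapsto a+\varepsilon g(u)$, with $a\in\R$ and $g$ bounded and measurable, under the supremum norm. Then $P^nf=\Pi f$ for $f\in\B$ and $n\ge1$. So the chain is $\B$-geometrically ergodic with $p=4$, and \eqref{algebra} holds for $n\ge1$. The function $\varphi=\varepsilon\one_{\{u\le\delta\}}$ has norm $1$, and $\esp[S_n(\varphi)^4]=\delta(3n^2-2n)$. Letting $n\to\infty$ in \eqref{durieu} would give $3\delta\le K(\delta\log2+\delta^{3/4})^2$, which is false for small $\delta>0$.
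\end{rem}

\section{The inequality for dynamical systems}\label{s4}

Now let $T$ be a measure preserving map of a probability space $(E,\nu)$, and let $P$ denote its transfer operator:
\begin{equation}\label{dual}
\nu(g\,Pf)=\nu\big(f\cdot(g\circ T)\big)\qquad(f\in\L^1(\nu),\ g\in\L^\infty(\nu)).
\end{equation}
We keep the rest of the notation of Section \ref{s2}. The following statement contains \cite[Theorem 4]{Dur08}.

\begin{thm}\label{thm2}
Suppose that $P$ maps $\B$ into itself and that \eqref{exp}, \eqref{cont} and \eqref{algebra} hold. Then the conclusions of Theorem \ref{thm} and Corollary \ref{cor} hold for $S_n(\varphi)=\sum_{t=1}^n\varphi\circ T^t$.
\end{thm}

\begin{proof}
The sequence $Y_t=\varphi\circ T^t$ is stationary, and it is essentially bounded by Proposition \ref{bounded}. Repeated use of \eqref{dual} gives
$$
\esp[Y_0Y_k]=\nu(\varphi P^k\varphi),\qquad
\esp[Y_0Y_iY_{i+j}Y_{i+j+k}]=\nu\big(\varphi P^k(\varphi P^j(\varphi P^i\varphi))\big).
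$$
Thus \eqref{identity} holds with $R_i$ and $R_k$ exchanged in the formula for $b_{ijk}$. This leaves \eqref{far}, and the rest of Section \ref{s3}, unchanged.
\end{proof}

\section{Applications}\label{s5}

We recall how the inequality yields the two moment conditions used for empirical processes. Both consequences are known, and concrete models can be found in \cite[Section 5]{Dur08}. We assume the hypotheses of Theorem \ref{thm}, or those of Theorem \ref{thm2} with $X_t=T^t$. By Proposition \ref{bounded} we may take $q=1$. Let $Z_t=h(X_t)$ for a measurable function $h:E\to\R$.

\paragraph{Spaces containing indicators.}
Suppose that the functions $\one_{\{s<h\le t\}}$, $s<t$, form a bounded subset of $\B$. This holds when $\B$ is the space of bounded measurable functions, as for uniformly ergodic chains. It also holds when $\B$ is the space of functions of bounded variation on an interval and $h$ is the identity. For $\varphi=\one_{\{s<h\le t\}}-\delta$, with $\delta=F(t)-F(s)$, we have $|\varphi|\le1$ and $\|\varphi\|_1\le2\delta$, while $L$ is bounded uniformly in $s$ and $t$. Corollary \ref{cor} then gives \eqref{mb}.

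\paragraph{Lipschitz spaces.}
Suppose that $E$ is a metric space, that $\B$ is the space of bounded Lipschitz functions with the norm $\|f\|_{\rm BL}=\sup|f|+{\rm Lip}(f)$, and that $h$ is Lipschitz. Put $a=\max\{1,{\rm Lip}(h)\}$. For a bounded Lipschitz $f:\R\to\R$, we have $\log(1+\|f\circ h\|_{\rm BL})\le a\log(1+\|f\|_{\rm BL})$. If $\esp f(Z_0)=0$ and $m=\max\{1,\sup|f|\}$, Corollary \ref{cor} gives
$$
\esp\Big[\sum_{t=1}^nf(Z_t)\Big]^4\le4Ka^3m^3\Big[n\|f(Z_0)\|_1\log^3(1+\|f\|_{\rm BL})+n^2\|f(Z_0)\|_1^2\log^2(1+\|f\|_{\rm BL})\Big].
$$
This is condition (1.2) of \cite{DDV09} with $\alpha=3$ and $\beta=2$, the moment hypothesis of the empirical invariance principle proved there.

\end{document}
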